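# A Short Proof of Convergence for Decoupled Greedy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the modules of a network are trained in parallel on local losses, each one learns from an input distribution that is still moving. Belilovsky, Eickenberg and Oyallon proved that this scheme, *Decoupled Greedy Learning (DGL)*, nevertheless enjoys the usual guarantee of non-convex stochastic gradient descent. Their proof estimates the bias of the stochastic gradient and the norm of the true gradient, and then combines the two. We show that neither estimate is needed. The descent lost at each step is an integral over two independent samples, and one application of Young's inequality bounds it. This gives their theorem with the same assumptions and constants. A small variation gives the best possible bound on the lost descent.

## 1 Introduction

The standard analysis of stochastic gradient descent (SGD) applies smoothness to one update, averages over the sample, and sums over time (Bottou et al., 2018). It assumes that the samples come from the distribution defining the objective. In DGL (Belilovsky et al., 2020) they do not. A module is trained on the *current* outputs of its predecessor, but evaluated on the *limiting* ones.

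The main theorem of Belilovsky et al. (2020), their Proposition 3.1, quantifies the cost of this drift. The work lies in bounding
$$\|a\|^2-a^\top b,$$
where $a$ and $b$ are the mean gradients under the limiting and the current distribution. The existing proof passes through $\|a\|\,\|a-b\|$ and treats each factor by a separate argument.

We instead write $a^\top(a-b)$ as a double integral of the inner product of two stochastic gradients. Young's inequality separates the two variables, and what remains are second moments and a total variation distance. These are the quantities that appear in the assumptions. We keep the outer SGD argument and the use of Fatou's lemma from the original proof.

Sec. 2 recalls the algorithm and fixes notation. Sec. 3 states one lemma, followed by the theorem and its rate. Sec. 4 compares the argument with existing ones and sharpens the constant, and Sec. 5 discusses earlier work. Appendix A contains the whole proof of the theorem.

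## 2 Parallel Decoupled Greedy Learning

We recall only what the analysis requires.

### 2.1 Preliminaries

A network is split into modules, each with an auxiliary network that predicts the label. At every iteration, module $j$ receives an activation from module $j-1$, passes its own output onward, and takes a gradient step on its auxiliary loss. It receives no feedback from later modules, so it can be studied alone.

We fix $j>1$ and drop it from the notation. The vector $\Theta\in\mathbb R^d$ collects the parameters of the module and its auxiliary network. A sample $z$ is an activation with its label, and $\ell(z;\Theta)\ge0$ is the local loss. The samples have density $p_t$ at time $t$, and the limiting density is $p_*$. Set
$$c_t\triangleq\int|p_t-p_*|,\qquad \mathcal L(\Theta)\triangleq\mathbb E_{p_*}[\ell(Z;\Theta)].$$

### 2.2 Optimization of a Single Module

Given step sizes $\eta_t>0$ and an initialization with $\mathbb E[\mathcal L(\Theta_0)]<\infty$, the updates are
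$$\Theta_{t+1}=\Theta_t-\eta_t\nabla_\Theta\ell(Z_t;\Theta_t),\qquad Z_t\sim p_t.\tag{1}$$

We follow two conventions that the original proof uses implicitly. First, $Z_t$ is a fresh sample, so it has density $p_t$ conditionally on $\Theta_t$. Second, the risk is differentiated under the integral:
$$\nabla\mathcal L(\Theta)=\mathbb E_{p_*}[\nabla_\Theta\ell(Z;\Theta)].\tag{2}$$
Appendix B checks that (2) follows from the assumptions below whenever $\ell$ is differentiable in $\Theta$.

## 3 Theoretical Analysis

The four hypotheses are those of Belilovsky et al. (2020). The first three are customary for SGD, and the last one concerns the drift. The statements of this section are proved in Appendix A.

**Assumption 1** ($L$-smoothness). The gradient $\nabla\mathcal L$ exists everywhere and is $L$-Lipschitz.

**Assumption 2** (Robbins–Monro conditions). $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

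**Assumption 3** (Bounded second moment). For some $G>0$, the bound $\mathbb E_{p_t}[\|\nabla_\Theta\ell(Z;\Theta)\|^2]\le G$ holds for all $t$ and $\Theta$.

**Assumption 4** (Summable drift). $\sum_t c_t<\infty$.

Our only lemma bounds the descent lost by sampling from $p_t$ in place of $p_*$.

**Lemma 3.1.** *Suppose Assumptions 3 and 4 hold. Fix $\Theta$ and $t$, and write $g(z)=\nabla_\Theta\ell(z;\Theta)$. For every $\lambda>0$,*
$$\nabla\mathcal L(\Theta)^\top\big(\nabla\mathcal L(\Theta)-\mathbb E_{p_t}[g]\big)\le G\Big(\lambda+\frac{c_t}{2\lambda}\Big).\tag{3}$$

The parameter $\lambda$ serves twice. The infimum of the right side is $G\sqrt{2c_t}$, which is the drift term of the theorem. The choice $\lambda=\eta_t$ shows that this term, weighted by the step sizes, is summable.

**Proposition 3.1** (Belilovsky et al., 2020). *Suppose Assumptions 1–4 hold. For every $T$,*
$$\sum_{t=0}^T\eta_t\,\mathbb E[\|\nabla\mathcal L(\Theta_t)\|^2]\le\mathbb E[\mathcal L(\Theta_0)]+G\sum_{t=0}^T\eta_t\Big(\sqrt{2c_t}+\frac{L\eta_t}{2}\Big),\tag{4}$$
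*and all the sums in (4) have finite limits as $T\to\infty$.*

The rate follows at once. Let $C$ be the limit of the right side of (4).

**Corollary 3.1.** *Under the same assumptions,*
$$\min_{t\le T}\mathbb E[\|\nabla\mathcal L(\Theta_t)\|^2]\le\frac{C}{\sum_{t=0}^T\eta_t}\longrightarrow0.\tag{5}$$
*In particular, unless every $c_t$ is zero,*
$$\min_{t\le T}\mathbb E[\|\nabla\mathcal L(\Theta_t)\|^2]=\mathcal O\left(\frac{\sum_{t=0}^T\sqrt{c_t}\,\eta_t}{\sum_{t=0}^T\eta_t}\right).\tag{6}$$

Equation (6) is the rate in the original paper. The case $c_t\equiv0$ must be excluded from it, because its right side then vanishes, while a loss such as $\log(1+e^\Theta)$ has no stationary point. Equation (5) covers that case too.

## 4 Comparisons

### 4.1 Other Approaches

**Comparison to the original proof.** Both proofs use the smoothness inequality, Fatou's lemma, the bound $|p_t-p_*|\le p_t+p_*$ and a telescoping sum. Tab. 1 lists what else each needs in order to bound the lost descent.

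The original can be shortened by working conditionally on $\Theta_t$ and taking the inner product inside the integral. This is the shortest earlier route to (4) that we know of, so we list it as well.

| | Separate estimates | Inequalities applied |
|---|---|---|
| Original proof | bias, gradient norm | triangle (twice), Cauchy–Schwarz (twice), Jensen (twice) |
| Original, shortened | bias, gradient norm | Cauchy–Schwarz (twice), Jensen |
| Lemma 3.1 | none | Young (once, pointwise) |

*Table 1. Steps used to bound the lost descent, beyond those common to all three arguments.*

**Comparison to biased SGD.** One could also view (1) as SGD with a biased oracle and argue as Ajalloeian and Stich (2020) do. That approach takes a bound on the bias as its input, so the bound must still be proved. It gives an error linear in $c_t$, but it restricts the step size and keeps only half of the gradient term. The resulting inequality is therefore different from (4).

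### 4.2 The Optimal Constant

The theorem does not depend on this subsection. If $\lambda$ takes two values in place of one, the same computation gives the exact worst case.

**Proposition 4.1.** *In the setting of Lemma 3.1, the left side of (3) is at most*
$$G\Big(\sqrt{c_t/2}+c_t/2\Big).$$
*For each value of $c_t$ in $(0,2]$, equality holds in some example satisfying Assumptions 1, 3 and 4.*

Consequently $\sqrt{2c_t}$ can be replaced by $\sqrt{c_t/2}+c_t/2$ in (4). Since $c_t\le2$, the new term is never larger, and it is about half as large when $c_t$ is small.

The one-step Lemma 3.2 of Belilovsky et al. (2020) is printed with $\sqrt2\,Gc_t$ in place of $G\sqrt{2c_t}$. This misprint is corrected in the extended version (Belilovsky et al., 2021) and does not affect (4). Proposition 4.1 shows that the square root is necessary at that step.

## 5 Related work

Proposition 3.1 and the rate (6) are due to Belilovsky et al. (2020), who adapt the analysis of Bottou et al. (2018). We take the descent and telescoping steps from these works, and the Fatou step from the former. Local losses have since been analyzed in split federated learning (Han et al., 2021; Mu and Shen, 2023), the latter under an analogue of Assumption 4. Dai et al. (2026) study decoupled updates under different hypotheses, which include Lipschitz outputs and a stability condition.

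Another line of work bounds a difference of means by moments and total variation. Nishiyama (2022) obtains the tight scalar bound, and our extremal example uses a three-point pair of the same shape as his. Ge and Tibshirani (2026, Proposition 5.1) give such a bound for gradients under drift. These results estimate the bias, which is a step we avoid.

Our two tools are classical. Writing a product of means as a mean over independent samples underlies U-statistics (Hoeffding, 1948) and kernel two-sample tests (Gretton et al., 2012). Young's inequality is routine for inexact gradient methods, where it is usually applied to the gradient and its error. Our contribution is to apply it to two sample gradients before averaging. We have not seen the theorem proved in this way.

## 6 Conclusion

The DGL guarantee follows from the usual SGD argument, Fatou's lemma, and one pointwise inequality integrated over two samples. The same inequality identifies the largest amount of descent that the drift can remove in one step. As in the original analysis, Assumption 4 is a hypothesis on the preceding module and is not derived from its dynamics.

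## A Proofs

**Proof of Lemma 3.1.** Since $\int\sum_n|p_n-p_*|=\sum_nc_n<\infty$, we have $p_n\to p_*$ almost everywhere. Fatou's lemma then gives $\int\|g\|^2p_*\le G$.

Expanding $\|\lambda u\pm v\|^2\ge0$ gives Young's inequality,
$$|u^\top v|\le\frac\lambda2\|u\|^2+\frac1{2\lambda}\|v\|^2.\tag{7}$$
By (2), the left side of (3) is the double integral below, and (7) bounds it:
$$
\begin{aligned}
&\iint g(z)^\top g(z')\,(p_*-p_t)(z)\,p_*(z')\,dz\,dz'\\
&\qquad\le\frac\lambda2\int\|g\|^2\,|p_*-p_t|+\frac{c_t}{2\lambda}\int\|g\|^2p_*
\;\le\;\lambda G+\frac{c_t}{2\lambda}G.
\end{aligned}\tag{8}
$$
The last step uses $|p_*-p_t|\le p_*+p_t$. ∎

**Proof of Proposition 3.1.** Write $g_t=\nabla_\Theta\ell(Z_t;\Theta_t)$. Assumption 1 gives
$$\mathcal L(\Theta_{t+1})\le\mathcal L(\Theta_t)-\eta_t\nabla\mathcal L(\Theta_t)^\top g_t+\frac{L\eta_t^2}{2}\|g_t\|^2.$$
Condition on $\Theta_t$, and use Assumption 3 and the infimum of (3) over $\lambda$:
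$$\mathbb E[\mathcal L(\Theta_{t+1})\mid\Theta_t]+\eta_t\|\nabla\mathcal L(\Theta_t)\|^2\le\mathcal L(\Theta_t)+G\eta_t\Big(\sqrt{2c_t}+\frac{L\eta_t}2\Big).$$
All terms are non-negative, and by induction they have finite expectation. Taking expectations, summing over $t\le T$ and discarding $\mathbb E[\mathcal L(\Theta_{T+1})]\ge0$ gives (4).

Finally, $\eta_t\sqrt{2c_t}\le\eta_t^2+c_t/2$. By Assumptions 2 and 4, the sums in (4) are therefore bounded. Their terms are non-negative, so they converge. ∎

**Proof of Corollary 3.1.** A minimum is at most a weighted average, so (4) and $\sum_t\eta_t=\infty$ give (5). If $c_k>0$ for some $k$, the numerator in (6) is at least $\sqrt{c_k}\,\eta_k>0$ for all $T\ge k$. Thus (5) implies (6). ∎

## B Additional Proofs

**Proof of Proposition 4.1.** The case $c_t=0$ is trivial, so let $s=\sqrt{c_t/2}\in(0,1]$. Define
$$m=\min(p_t,p_*),\qquad r=p_*-m,\qquad w=|p_*-p_t|=p_*+p_t-2m.$$
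Their integrals are $1-s^2$, $s^2$ and $2s^2$ respectively. With $M=\int\|g\|^2m$, the second moment bounds under $p_t$ and $p_*$ give
$$\int\|g\|^2r\le G-M,\qquad\int\|g\|^2w\le2(G-M).$$

In the double integral of (8), split $p_*(z')=m(z')+r(z')$. Apply (7) with $\lambda=s/(1+s)$ to the first part, and with parameter $1$ to the second. The integral is then at most
$$\lambda(1-s^2)(G-M)+\frac{s^2}{\lambda}M+2s^2(G-M)=(s+s^2)\,G.$$

For equality, let $z$ range over three disjoint unit intervals, on which the following functions take the listed constant values:
$$p_*=(1-s^2,\;s^2,\;0),\qquad p_t=(1-s^2,\;0,\;s^2),\qquad h=(s,\;1+s,\;-1-s).$$
Set $p_n=p_*$ for $n\ne t$, and $\ell(z;\Theta)=2+h(z)\sin\Theta\ge0$. Then $c_t=2s^2$, and Assumptions 1, 3 and 4 hold with $G=2s^2(1+s)$. At $\Theta=0$,
$$\nabla\mathcal L=s+s^2,\qquad\nabla\mathcal L-\mathbb E_{p_t}[g]=2s^2(1+s)=G.$$
The product is $(s+s^2)G$. ∎

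**Differentiation under the integral.** We verify (2), which the original proof and ours both use, when $\ell(z;\cdot)$ is differentiable. Fix $\Theta$ and a unit vector $v$, and set $\phi_z(u)=\ell(z;\Theta+uv)$. The Fatou step in Appendix A does not use (2), and it gives $\mathbb E_{p_*}[\phi_Z'(u)^2]\le G$ for every $u$. By Tonelli's theorem, $\phi_z'$ is integrable on $[0,1]$ for $p_*$-almost every $z$.

A function that is differentiable at every point of a compact interval, with integrable derivative, satisfies the fundamental theorem of calculus there (Rudin, 1987, Theorem 7.21). Hence, for $0<\varepsilon\le1$,
$$D_\varepsilon(z)\triangleq\frac{\phi_z(\varepsilon)-\phi_z(0)}{\varepsilon}=\frac1\varepsilon\int_0^\varepsilon\phi_z'(u)\,du,\qquad\text{so}\quad\mathbb E_{p_*}[D_\varepsilon^2]\le G.$$
The quotients $D_\varepsilon$ are thus uniformly integrable, and they converge pointwise to $v^\top\nabla_\Theta\ell(z;\Theta)$ as $\varepsilon\to0$. Their means therefore converge to $\mathbb E_{p_*}[v^\top\nabla_\Theta\ell(Z;\Theta)]$. By Assumption 1, the same means converge to $v^\top\nabla\mathcal L(\Theta)$, which proves (2). ∎
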